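# EXACT DECENTRALIZED TYLER ESTIMATION THROUGH HIDDEN COCOERCIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider computing Tyler's M-estimator over a network whose nodes may have no estimator of their own. The existing decentralized method reaches the pooled solution by spending more consensus rounds on each successive iteration. We show that this is unnecessary. Although Tyler's problem is nonconvex, every local term of its estimating equation is cocoercive at the solution, in a Euclidean inner product determined by that unknown solution. A clipped polar decomposition respects all these inner products simultaneously. The resulting algorithm uses one exchange per iteration and a unit step size. It converges globally on every connected network whenever a pooled estimator exists, tolerates random link failures, and converges linearly under the usual occupancy condition. For bounded condition number and heterogeneity, a restarted version needs $O(\log(1/\varepsilon)/\sqrt{\mu(1-\rho)})$ rounds as $\varepsilon\to0$, where $\mu$ is the curvature at the solution and $1-\rho$ is the spectral gap. We prove a matching lower bound for protocols built from matrix algebra and local scatter evaluations. The hidden structure extends to all smooth, order-preserving, subhomogeneous scatter maps of gradient type, and to the Karcher mean.

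## 1 INTRODUCTION

Tyler's M-estimator is a standard tool for estimating the shape of heavy-tailed multivariate data (Tyler, 1987). For nonzero observations $x_1,\dots,x_N\in\mathbb R^d$, it is a positive definite solution of

$$\Sigma=\mathcal T(\Sigma),\qquad \mathcal T(\Sigma)=\frac dN\sum_{s=1}^N\frac{x_sx_s^\top}{x_s^\top\Sigma^{-1}x_s}.\tag{1}$$

When the observations are divided among the nodes of a network, (1) can be solvable even though no node can solve its own version. Anonymous (2026) studied this setting and proposed a decentralized majorization–minimization method (D-MM), which approximates every evaluation of $\mathcal T$ by repeated neighbor averaging. Its guarantees require the averaging to become increasingly accurate, and its experiments show an error floor under a fixed budget. Its communication bound for accuracy $\varepsilon$ is at best of order

$$\frac{d^2}{\mu_R(1-\rho)}\log^2\frac1\varepsilon,\tag{2}$$

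where $1-\rho$ is the spectral gap and $\mu_R$ is the least geodesic curvature on a region containing the iterates.

For smooth convex problems, inner consensus loops are avoidable. Primal–dual splitting methods are exact with one exchange per iteration, admit network-independent step sizes, and can even gain from skipping communication. Their analysis rests on cocoercivity in a fixed Euclidean space. Tyler's objective is only geodesically convex, and its local terms can be unbounded below, so that analysis appears unavailable.

We show that it is available after two changes. First, write (1) as $\mathcal T(\Sigma)\Sigma^{-1}=I$, an equation between nonsymmetric matrices. Second, measure errors in the inner product $\operatorname{tr}(A^\top S^{-1}B)$, where $S$ is the unknown solution. The algorithm never needs to know this inner product. Mixing across nodes does not depend on it, and a polar decomposition restores positive definiteness without increasing the error, whatever $S$ is. Our contributions are the following.

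(i) **Hidden cocoercivity.** Every local Tyler term is cocoercive at the solution with constant one. This holds globally, for every partition, with no local rank condition (Theorem 4.1).

(ii) **Exact estimation without a consensus loop.** One exchange per iteration gives global convergence whenever (1) is solvable, and an explicit linear rate under strict occupancy. No bound on the spectral gap, curvature, or distance to the solution is needed to run the method (Theorems 4.2 and 4.3).

(iii) **Accelerated communication and a matching lower bound.** Local steps and restarts replace each of the factors $1/\mu_R$, $1/(1-\rho)$ and $\log^2(1/\varepsilon)$ in (2) by at most its square root. For bounded condition number and heterogeneity, the result is optimal in a class of protocols containing both D-MM and our method (Corollary 4.5 and Theorem 4.6).

(iv) **A general principle.** For subhomogeneous scatter maps of gradient type, preservation of the Loewner order implies hidden Euclidean monotonicity. This gives exact decentralized algorithms for Maronna's estimators and Brascamp–Lieb equations. A separate calculation covers the Karcher mean (Section 5).

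## 2 RELATED WORK

**Tyler estimation and convergence.** Franks & Moitra (2020) analyze Tyler's iteration through operator scaling. Cederberg (2026) gives a deterministic sublinear rate, and Anonymous (2026) gives an instance-dependent linear rate, using the curvature form that we adopt below. Sra & Hosseini (2015) study order-preserving fixed-point iterations on the positive definite cone. A different Euclidean feature of Tyler's problem is known: Soloveychik & Wiesel (2014) show that a convex moment-matching relaxation is tight in the unconstrained case. We have not found the cocoercivity inequality or its pairing with the polar decomposition in earlier work.

**Decentralized optimization and estimation.** The linear part of our algorithm and its energy function come from NIDS (Li et al., 2019), exact diffusion (Yuan et al., 2019), and their randomized forms ProxSkip and RandProx (Mishchenko et al., 2022; Condat & Richtárik, 2023). Zhang et al. (2024) analyze such methods for operators assumed to be cocoercive at a solution. Restarting from averages is also established (Applegate et al., 2023). We use Chebyshev mixing as in Scaman et al. (2017), and our lower bound realizes their chain construction, and that of Arjevani & Shamir (2015), with Tyler data.

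Decentralized methods on manifolds include those of Shah (2017) and Chen & Sun (2024). Sahinoglu et al. (2026) develop gradient tracking for geodesically convex objectives under local geometric regularity conditions. Our class of objectives is narrower. In return, our Tyler guarantees are global and hold with a universal step size.

## 3 PROBLEM FORMULATION AND DECENTRALIZED POLAR SPLITTING

### 3.1 Pooled Tyler estimation

Let $m,d\ge2$. Node $i\in\{1,\dots,m\}$ stores the $N_i\ge0$ observations indexed by $\mathcal I_i$. Thus $\mathcal T=\sum_iH_i$, where

$$H_i(\Sigma)=\frac dN\sum_{s\in\mathcal I_i}\frac{x_sx_s^\top}{x_s^\top\Sigma^{-1}x_s}.$$

**Assumption 1 (Pooled data).** Each subspace $V$ with $0<\dim V<d$ contains fewer than $N\dim V/d$ observations.

Under this condition, (1) has a solution $\Sigma^\star$, unique up to scale (Kent & Tyler, 1988). We measure accuracy by the scale-invariant Hilbert distance $d_{\rm H}(A,B)$, the logarithm of the ratio of the extreme eigenvalues of $A^{-1}B$.

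Let $\kappa$ be the condition number of $\Sigma^\star$, and let $u_s$ be the unit vector along $(\Sigma^\star)^{-1/2}x_s$. Equation (1) says that $\frac dN\sum_su_su_s^\top=I$. For symmetric $U$, define

$$Q_i(U)=\frac dN\sum_{s\in\mathcal I_i}\big[\|Uu_s\|^2-(u_s^\top Uu_s)^2\big],$$

$$\mu=\min_{\operatorname{tr}U=0,\ \|U\|_F=1}\sum_iQ_i(U),\qquad \ell=\max_i\Big\|\frac dN\sum_{s\in\mathcal I_i}u_su_s^\top\Big\|_2.$$

The number $\mu\le1$ is the curvature at the solution, so $\mu\ge\mu_R$. It is positive under Assumption 1. Otherwise all $u_s$ would lie in the eigenspaces of a nonscalar $U$, which together contain fewer than $N$ of them.

The number $\ell$ is the largest share of the pooled scatter held by one node. It satisfies

$$1/m\le\ell\le\min\{1,\ d\max_iN_i/N\},\qquad Q_i(U)\le\ell\|U\|_F^2.$$

### 3.2 Network model

Iteration $k$ uses a mixing matrix $W_k$. Write $L_k=(I-W_k)/4$ and $L=\mathbb EL_k$.

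**Assumption 2 (Network).** The $W_k$ are independent, identically distributed and symmetric, with $W_k\mathbf 1=\mathbf 1$ and $\|W_k\|_2\le1$. The kernel of $L$ is spanned by $\mathbf 1$. The nodes know $p\in(0,1]$ such that $pL_k\preceq L$ almost surely.

Let $\lambda$ be the smallest positive eigenvalue of $L$. A fixed symmetric doubly stochastic $W$ with $\rho=\|W-\mathbf 1\mathbf 1^\top/m\|_2<1$ satisfies the assumption with $p=1$ and $\lambda\ge(1-\rho)/4$.

The assumption also holds if each link of $W$ is active with probability at least $p$, with inactive weights moved to the diagonal. Then $\lambda\ge p(1-\rho)/4$. Links may be arbitrarily correlated within an iteration, so this includes link failures and randomized pairwise gossip.

### 3.3 Decentralized polar splitting

Choose a step size $\gamma\in[1,1/\ell]$ and a ceiling $b\in[\kappa,\infty]$. **The choice $\gamma=1$, $b=\infty$ is always admissible.** Define

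$$F_i(\Sigma)=\gamma\Big(H_i(\Sigma)\Sigma^{-1}-\frac{N_i}NI\Big),\qquad \mathcal C=\{\Sigma=\Sigma^\top:I\preceq\Sigma\preceq bI\}.$$

Equation (1) becomes $\sum_iF_i(\Sigma)=0$. By scale invariance, $\mathcal C$ contains a solution.

For any real square matrix $X$, let $\Pi(X)\in\mathcal C$ be the polar factor $(XX^\top)^{1/2}$ with its eigenvalues clipped to $[1,b]$. *Decentralized polar splitting* (D-PS) starts from $\Sigma_i^0=I$ and $D_i^0=0$, and repeats

$$\begin{aligned}
\textit{Local update:}\quad&Y_i^k=\Sigma_i^k+F_i(\Sigma_i^k)-D_i^k,\\
\textit{Exchange:}\quad&C_i^k=\tfrac14\textstyle\sum_j(W_k)_{ij}(Y_i^k-Y_j^k),\\
\textit{Correction:}\quad&D_i^{k+1}=D_i^k+pC_i^k,\qquad\Sigma_i^{k+1}=\Pi(Y_i^k-C_i^k).
\end{aligned}\tag{3}$$

Each message is one $d\times d$ matrix, which need not be symmetric.

Our rates involve the heterogeneity factor $h=m/\gamma\in[1,m]$. For equal local sample sizes, $h=\min\{m,d\}$ is always admissible. If every local scatter is at most a constant times its fair share, one can take $h=O(1)$.

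## 4 CONVERGENCE ANALYSIS

For $S\succ0$ and arbitrary square matrices $A,B$, put

$$\langle A,B\rangle_S=\operatorname{tr}(A^\top S^{-1}B),\qquad \mathcal D_i(\Sigma)=-\langle F_i(\Sigma)-F_i(S),\Sigma-S\rangle_S.$$

We first state the structural inequalities, then derive convergence and communication guarantees. Proofs are in the appendices.

### 4.1 Exact convergence with one exchange per iteration

**Theorem 4.1 (Hidden cocoercivity).** *Let $S\in\mathcal C$ solve (1), with $Q_i$ and $\ell$ computed at $S$ and $\gamma\ell\le1$. For every node $i$ and every $\Sigma\in\mathcal C$, with $M=S^{-1/2}\Sigma S^{-1/2}$,*

$$\mathcal D_i(\Sigma)\ge\|F_i(\Sigma)-F_i(S)\|_S^2,\tag{4}$$

$$\mathcal D_i(\Sigma)\ge\gamma\,Q_i(M)/\|M\|_2.\tag{5}$$

*Moreover, for every $S\in\mathcal C$ and every $X\in\mathbb R^{d\times d}$,*

$$\|\Pi(X)-S\|_S\le\|X-S\|_S.\tag{6}$$

Inequality (4) is the one satisfied by the negative gradient of a convex function with smoothness constant one. Here the pooled equation supplies the constant, through $\ell\le1$.

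Write $B=md\,(\kappa+1/(p\lambda))$, and let $\bar\Sigma^k$ be the average of the node iterates.

**Theorem 4.2 (Convergence whenever the estimator exists).** *Suppose Assumption 2 holds and (1) has a positive definite solution $\Sigma^\star$, not necessarily unique up to scale. Almost surely, all D-PS iterates $\Sigma_i^k$ converge to one common solution of (1). Furthermore,*

$$\sum_{k\ge0}\mathbb E\Big[\frac{\gamma^2}{m}\Big\|\sum_iH_i(\Sigma_i^k)(\Sigma_i^k)^{-1}-I\Big\|_F^2+\frac\lambda3\sum_i\|\Sigma_i^k-\bar\Sigma^k\|_F^2\Big]\le2\kappa B.$$

The squared residual and disagreement, averaged over $K$ iterations, are therefore $O(1/K)$ regardless of curvature. Strict occupancy gives a linear rate for the same algorithm.

**Theorem 4.3 (Global linear convergence without tuning).** *Under Assumptions 1–2, fix $\eta\in(0,1)$ and set*

$$\beta=\min\{b,\ 1+\sqrt{2B/\eta}\},\qquad \tau=\frac{4hd\kappa}{\mu}\Big(\beta+\frac4\lambda\Big)+\frac1{p\lambda}.$$

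*With probability at least $1-\eta$, for all $k\ge0$,*

$$\max_id_{\rm H}(\Sigma_i^k,\Sigma^\star)\le2\kappa\sqrt{B/\eta}\;e^{-k/(2\tau)}.$$

Thus there is no error floor, even when each link is used in an arbitrarily small fixed fraction of the iterations.

### 4.2 Accelerated communication

Suppose now that a bound $\bar\kappa\ge\kappa$ is known, and take $b=\bar\kappa^2$. *Restarted D-PS* runs (3) in epochs of $T$ iterations. Let $\widetilde\Sigma_i$ and $\widetilde D_i$ be the averages of node $i$'s states at times $0,\dots,T-1$ of an epoch. Without communicating, the node begins the next epoch from

$$\Sigma_i=\Pi\big(\bar\kappa d\,\widetilde\Sigma_i/\operatorname{tr}\widetilde\Sigma_i\big),\qquad D_i=\widetilde D_i.$$

**Theorem 4.4 (Separation of data geometry and connectivity).** *Under Assumptions 1–2, let*

$$T\ge\max\Big\{\frac{128h\bar\kappa^6}{\mu},\ \frac4{p\lambda}\Big\}.$$

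*After $r$ epochs,*

$$\mathbb E\max_id_{\rm H}(\Sigma_i,\Sigma^\star)^2\le2\bar\kappa^4md\Big(\bar\kappa+\frac1{p\lambda}\Big)2^{-r}.$$

The data and the network enter $T$ through a maximum. Communication can therefore be skipped until the two terms balance.

**Corollary 4.5 (Communication complexity).** *Under Assumption 1, consider a fixed network with known bounds $\bar\kappa,\mu,\rho$ and a shared random seed. For $0<\varepsilon\le1/2$, restarted D-PS with intermittent Chebyshev mixing achieves $\mathbb E\max_id_{\rm H}(\Sigma_i,\Sigma^\star)^2\le\varepsilon^2$ in an expected number of rounds*

$$O\left(\bar\kappa^3\sqrt{\frac h{\mu(1-\rho)}}\ \log\frac{md\bar\kappa}{\mu\varepsilon}\right),$$

*with an absolute implied constant.*

The factor $\bar\kappa^3$ need only be paid to reach constant accuracy. One node can then broadcast its estimate, and all nodes can whiten their data with it. This makes $\kappa\le2$ and leaves $\mu$ and $\ell$ unchanged.

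### 4.3 A matching lower bound

Call a protocol *matrix-algebraic* if every node starts with $I$ and creates new matrices only by the following operations on matrices it holds:

- linear combinations, products, transposes, inverses and limits;
- scalar functions of symmetric matrices;
- evaluation of its own map $H_i$.

Scalar coefficients may depend arbitrarily on the entire dataset. Local work is unlimited, and in one round a node may send everything it holds to its neighbors. D-MM started at $I$ and all versions of D-PS belong to this class.

**Theorem 4.6 (Lower bound).** *Let $m$ be a multiple of three, $\sigma\in(0,1)$ rational, and $0<\varepsilon<\sigma$. There are data on the $m$-node path, in dimension $d=O(1+\sigma^{-1/2}\log(\sigma/\varepsilon))$, that satisfy Assumption 1 and*

$$\kappa\le3,\qquad\ell\le3/m,\qquad\mu\ge\sigma/16,$$

*on which every matrix-algebraic protocol needs at least*

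$$\frac m3\Big(\frac{\log(\sigma/\varepsilon)}{\sqrt{6\sigma}}-2\Big)$$

*rounds before any node holds a matrix within Hilbert distance $\varepsilon$ of $\Sigma^\star$.*

Lazy Metropolis weights on the path have $1-\rho=\Theta(m^{-2})$. With $h=\bar\kappa=3$, Corollary 4.5 matches this bound up to an absolute constant as $\varepsilon\to0$.

## 5 OTHER ESTIMATORS

The hidden monotonicity does not depend on the rank-one form of Tyler's weights. Consider the objective $\log\det\Sigma+\sum_ig_i(\Sigma^{-1})$, with each $g_i$ twice continuously differentiable. Its stationary points solve $\Sigma=\sum_iH_i(\Sigma)$, where now $H_i(\Sigma)=\nabla g_i(\Sigma^{-1})$.

**Theorem 5.1 (Order preservation implies hidden monotonicity).** *Suppose each $H_i$ preserves the Loewner order and satisfies $H_i(t\Sigma)\preceq tH_i(\Sigma)$ for $t\ge1$. Then, for all $\Sigma,S\succ0$,*

$$\langle H_i(\Sigma)\Sigma^{-1}-H_i(S)S^{-1},\ \Sigma-S\rangle_S\le0.$$

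*Suppose also that $b<\infty$, that $H_i(\Sigma)\preceq\Lambda\Sigma$ on $\mathcal C$, and that $\mathcal C$ contains a stationary point. Under Assumption 2, iteration (3) with*

$$F_i(\Sigma)=\gamma\big(H_i(\Sigma)\Sigma^{-1}-I/m\big),\qquad0<\gamma\le1/(2\Lambda b^2),$$

*converges almost surely to a common stationary point.*

The hypotheses on $H_i$ hold for the M-estimators of Maronna (1976) with a smooth weight $w$ such that $w(q)$ is nonincreasing and $qw(q)$ is nondecreasing. These include Student-$t$ scatter estimators. They also hold for nonnegative combinations of the functions $g(K)=\log\det\Psi(K)$, where $\Psi$ is linear and preserves positive definiteness. This covers Brascamp–Lieb equations.

**Theorem 5.2 (Karcher mean).** *Let node $i$ hold $A_i\in\mathcal C$, with $b<\infty$. Let $S$ be their Karcher mean, characterized by $\sum_i\log(S^{-1/2}A_iS^{-1/2})=0$. Under Assumption 2, iteration (3) with $F_i(\Sigma)=\gamma\log(A_i\Sigma^{-1})$ and $\gamma=1/(1+2\log b)$ satisfies*

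$$\mathbb E\sum_i\|\Sigma_i^k-S\|_S^2=O\big((1-\min\{\gamma b^{-3},p\lambda\})^k\big).$$

In both theorems the step size is independent of the network.

## 6 CONCLUSION

Tyler's equation is cocoercive in a Euclidean geometry that an algorithm can use without knowing it. This removes the growing consensus loop, permits a universal step size on random networks, and gives accelerated communication. Three limitations remain. The global rates depend polynomially on the initial condition number, so they do not improve on D-MM for every instance at moderate accuracy. The lower bound concerns matrix-algebraic protocols only. It also does not show that the factor $\sqrt h$ in Corollary 4.5 is necessary.

## A PROOF OF THEOREM 4.1

Put $c=d/N$ and

$$\delta_s=\frac{M^{-1}u_s}{u_s^\top M^{-1}u_s}-u_s.$$

Then $u_s^\top\delta_s=0$, and $M(u_s+\delta_s)$ is parallel to $u_s$. Hence

$$u_s^\top M\delta_s=-\delta_s^\top M\delta_s.\tag{7}$$

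Since $x_s$ is a multiple of $S^{1/2}u_s$,

$$F_i(\Sigma)-F_i(S)=\gamma S^{1/2}AS^{-1/2},\qquad A=c\sum_{s\in\mathcal I_i}u_s\delta_s^\top.$$

Using $\Sigma-S=S^{1/2}(M-I)S^{1/2}$ and (7), we obtain

$$\mathcal D_i(\Sigma)=-\gamma\operatorname{tr}\big(A^\top(M-I)\big)=\gamma c\sum_{s\in\mathcal I_i}\delta_s^\top M\delta_s.\tag{8}$$

The matrix with columns $\sqrt c\,u_s$, $s\in\mathcal I_i$, has squared operator norm at most $\ell$. Therefore

$$\|F_i(\Sigma)-F_i(S)\|_S^2=\gamma^2\|AS^{-1/2}\|_F^2\le\gamma^2\ell\,c\sum_{s\in\mathcal I_i}\delta_s^\top S^{-1}\delta_s.$$

The condition $\Sigma\succeq I$ is equivalent to $M\succeq S^{-1}$. Together with $\gamma\ell\le1$ and (8), this proves (4).

Next let $P_s=I-u_su_s^\top$. Since $P_sMu_s=-P_sM\delta_s$,

$$\|Mu_s\|^2-(u_s^\top Mu_s)^2=\|P_sM\delta_s\|^2\le\|M\|_2\,\delta_s^\top M\delta_s.$$

Summing proves (5).

For (6), expand

$$\|X-S\|_S^2=\operatorname{tr}(S^{-1}XX^\top)-2\operatorname{tr}X+\operatorname{tr}S.$$

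Replacing $X$ by $(XX^\top)^{1/2}=\sum_j\sigma_jv_jv_j^\top$ preserves the first term and does not decrease the trace. The expression becomes

$$\sum_j\big(\sigma_j^2\,v_j^\top S^{-1}v_j-2\sigma_j\big)+\operatorname{tr}S.$$

The $j$th summand is a convex parabola in $\sigma_j$, minimized at $1/(v_j^\top S^{-1}v_j)\in[1,b]$. Clipping $\sigma_j$ to $[1,b]$ cannot increase it. ∎

## B ENERGY INEQUALITY AND PROOF OF THEOREM 4.2

Equip $m$-tuples of matrices with the sum of the inner products $\langle\cdot,\cdot\rangle_S$. Network matrices act on the node index. Write $\|y\|_L^2=\langle y,Ly\rangle$, let $L^+$ be the pseudoinverse, and let $y_\perp$ be $y$ minus its node average. Define

$$e_i^k=\Sigma_i^k-S,\qquad a_i^k=F_i(\Sigma_i^k)-F_i(S),\qquad z_i^k=D_i^k-F_i(S),\qquad y^k=e^k+a^k-z^k,$$

$$V_k=\|e^k\|^2+\tfrac1p\|z^k\|_{L^+}^2,\qquad\Gamma_k=\sum_i\mathcal D_i(\Sigma_i^k)+\|z^k\|^2+\tfrac12\|y^k\|_L^2.$$

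Let $\mathbb E_k$ denote expectation conditional on $W_0,\dots,W_{k-1}$.

**Lemma B.1.** *Let $F_i$ be any continuous maps on $\mathcal C$. Suppose $S\in\mathcal C$ satisfies $\sum_iF_i(S)=0$ and (4). From any state with $\Sigma_i\in\mathcal C$ and $\sum_iD_i=0$, iteration (3) satisfies*

$$\mathbb E_kV_{k+1}\le V_k-\Gamma_k,\qquad\lambda\|e_\perp^k\|^2\le3\Gamma_k.\tag{9}$$

*If (4) holds at every point of $\mathcal S=\{S'\in\mathcal C:F_i(S')=F_i(S)\text{ for all }i\}$, then almost surely all nodes converge to a common point of $\mathcal S$.*

*Proof.* Drop the superscript $k$. The iteration preserves $\sum_iD_i=0$, so $\sum_iz_i=0$. Also $Y_i-S=y_i$ and $C=L_ky$. By (6) and $0\preceq L_k\preceq I/2$,

$$\mathbb E_k\|e^{k+1}\|^2\le\mathbb E_k\|y-L_ky\|^2\le\|y\|^2-\tfrac32\|y\|_L^2.$$

The assumption $pL_k\preceq L$ gives $p\|L_k^{1/2}(L^+)^{1/2}\|_2^2\le1$, and hence

$$pL_kL^+L_k\preceq L_k.\tag{10}$$

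Since $z^{k+1}=z+pL_ky$,

$$\tfrac1p\mathbb E_k\|z^{k+1}\|_{L^+}^2\le\tfrac1p\|z\|_{L^+}^2+2\langle z,y\rangle+\|y\|_L^2.$$

Finally, (4) gives

$$\|y\|^2+2\langle z,y\rangle=\|e+a\|^2-\|z\|^2\le\|e\|^2-\sum_i\mathcal D_i(\Sigma_i)-\|z\|^2.$$

Adding these bounds proves the first inequality in (9). The second follows by Cauchy–Schwarz from $\|e\|_L\le\|y\|_L+(\|a\|+\|z\|)/\sqrt2$ and $\|a\|^2\le\sum_i\mathcal D_i(\Sigma_i)$.

By supermartingale convergence, almost surely $V_k$ converges and $\sum_k\Gamma_k<\infty$. Thus the iterates are bounded, and $a^k,z^k,e_\perp^k\to0$. Every cluster point has the form $(S',\dots,S')$ with $S'\in\mathcal S$.

Apply the same argument at each point $S_j$ of a countable dense subset of $\mathcal S$. Almost surely, $\sum_i\|\Sigma_i^k-S_j\|_{S_j}^2$ converges for every $j$. If $S'$ is a cluster point, the limit equals $m\|S'-S_j\|_{S_j}^2$. Letting $S_j\to S'$ shows that the whole sequence converges to $S'$. ∎

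*Proof of Theorem 4.2.* Let $S$ be the multiple of $\Sigma^\star$ with smallest eigenvalue one. All points of $\mathcal S$ solve (1). They share the same $\ell$, because $\ell$ is the largest eigenvalue among the matrices $H_i(S)S^{-1}$. Theorem 4.1 and Lemma B.1 give convergence.

To bound $V_0$, let $G_i=c\sum_{s\in\mathcal I_i}u_su_s^\top$, whose traceless part is $G_i-(N_i/N)I$. For any multiple $S\succeq I$ of $\Sigma^\star$,

$$\sum_i\|F_i(S)\|_S^2\le\gamma^2\sum_i\|G_i\|_F^2\le\gamma^2\ell d\le md,\qquad\|I-S\|_S^2\le\operatorname{tr}S.$$

Consequently,

$$V_0\le m\operatorname{tr}S+md/(p\lambda).\tag{11}$$

With our normalization, $V_0\le B$, so $\sum_k\mathbb E\Gamma_k\le B$. The stated estimate follows from (9), from $\|\cdot\|_F^2\le\kappa\|\cdot\|_S^2$, and from $\|\sum_ia_i^k\|_S^2\le m\Gamma_k$. ∎

## C LINEAR RATES

Let $S\in\mathcal C$ be a multiple of $\Sigma^\star$. Given any $\Sigma_i\in\mathcal C$, put $e_i=\Sigma_i-S$ and $M_i=S^{-1/2}\Sigma_iS^{-1/2}$. Let $\bar M$ be the average of the $M_i$, and $\bar M_0$ its traceless part. We have $\|M_i\|_2\le b$ and

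$$\|S^{1/2}US^{1/2}\|_S=\|US^{1/2}\|_F\ge\|U\|_F.$$

Each $Q_i$ is a nonnegative quadratic form that vanishes at $I$. Hence

$$\mu\|\bar M_0\|_F^2\le\sum_iQ_i(\bar M)\le\frac2\gamma\Big(\gamma\sum_iQ_i(M_i)+\|e_\perp\|^2\Big).\tag{12}$$

Also $M_i\succeq I/\|S\|_2$, so for every real $t$,

$$d_{\rm H}(\Sigma_i,S)\le\|S\|_2\big(\lambda_{\max}(M_i)-\lambda_{\min}(M_i)\big)\le\sqrt2\,\|S\|_2\,\|\Sigma_i-tS\|_S.\tag{13}$$

### C.1 Proof of Theorem 4.3

Normalize $\lambda_{\min}(S)=1$. The solutions in $\mathcal C$ are $tS$ with $1\le t\le b/\kappa$. Since $\|\cdot\|_{tS}^2=t^{-1}\|\cdot\|_S^2$, inequality (9) holds around each of them in the fixed norm $\|\cdot\|_S$. In that norm, $\Gamma_k$ does not depend on $t$, because $F_i(tS)=F_i(S)$ and $\langle a_i,S\rangle_S=\operatorname{tr}a_i=0$. Therefore

$$\widehat V_k=\min_{1\le t\le b/\kappa}\sum_i\|\Sigma_i^k-tS\|_S^2+\tfrac1p\|z^k\|_{L^+}^2$$

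satisfies $\mathbb E_k\widehat V_{k+1}\le\widehat V_k-\Gamma_k$.

Suppose that $\|M_i\|_2\le\beta$ for all $i$ at time $k$. Rayleigh quotients at the extreme eigenvectors of $S$ give $\lambda_{\max}(\bar M)\ge1$ and $\lambda_{\min}(\bar M)\le b/\kappa$. Thus $t=\max\{1,\lambda_{\min}(\bar M)\}$ is feasible and lies between the extreme eigenvalues of $\bar M$. It follows that

$$\|\bar\Sigma^k-tS\|_S^2\le\operatorname{tr}S\,\|\bar M-tI\|_2^2\le2d\kappa\|\bar M_0\|_F^2.$$

Using (5), (9) and (12),

$$\widehat V_k\le\|e_\perp^k\|^2+\frac{4hd\kappa}\mu\big(\beta\Gamma_k+\|e_\perp^k\|^2\big)+\frac{\Gamma_k}{p\lambda}\le\tau\Gamma_k.$$

Let $\nu$ be the first time that $V_k>2B/\eta$. Before $\nu$ we have $\|M_i\|_2\le\beta$, since $\|M_i-I\|_F^2\le V_k$. Hence $(1-1/\tau)^{-(k\wedge\nu)}\widehat V_{k\wedge\nu}$ is a nonnegative supermartingale.

Both this process and $V_k$ start at or below $B$. By the maximal inequality, each ever exceeds $2B/\eta$ with probability at most $\eta/2$. Outside these two events, $\widehat V_k\le(2B/\eta)e^{-k/\tau}$ for all $k$. Now apply (13). ∎

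### C.2 Proof of Theorem 4.4

Normalize $\operatorname{tr}S=\bar\kappa d$. Then $I\preceq S\preceq bI$. Condition on the start of an epoch, and let $V$ be its initial energy. By (9),

$$\mathbb EV_T\le V,\qquad\sum_{k<T}\mathbb E\Gamma_k\le V.$$

Tildes denote averages over times $0,\dots,T-1$. Summing the updates of $z$ gives

$$z^T-z^0=pTL\widetilde y+\xi,\qquad\xi=p\sum_{k<T}(L_k-L)y^k.$$

The summands of $\xi$ are martingale differences, so (10) yields

$$\mathbb E\|\xi\|_{L^+}^2\le p\sum_{k<T}\mathbb E\|y^k\|_L^2\le2pV.$$

Both $\|z^0\|_{L^+}^2$ and $\mathbb E\|z^T\|_{L^+}^2$ are at most $pV$. Hence $\mathbb E\|\widetilde y\|_L^2\le12V/(pT^2)$.

Next, $\widetilde e=\widetilde y-\widetilde a+\widetilde z$, and Jensen's inequality gives $\mathbb E\|\widetilde a-\widetilde z\|^2\le2V/T$. Since $T\ge4/(p\lambda)$,

$$\mathbb E\|\widetilde e_\perp\|^2\le\frac{24V}{p\lambda T^2}+\frac{4V}T\le\frac{10V}T.$$

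Convexity of $Q_i$ and (5) give $\gamma\sum_i\mathbb EQ_i(\widetilde M_i)\le bV/T$. Applying (12) to the matrices $\widetilde\Sigma_i$, we obtain

$$\mathbb E\|\bar M_0\|_F^2\le\frac{2(b+10)V}{\gamma\mu T}.$$

The orthogonal projection of $\widetilde\Sigma_i$ onto $\mathbb RS$ is $t_iS$, where $t_i=\operatorname{tr}\widetilde\Sigma_i/\operatorname{tr}S\ge b^{-1/2}$. The restarted iterate is $\Pi(\widetilde\Sigma_i/t_i)$. By (6), and by comparing each $t_i$ with $\operatorname{tr}\bar M/d$,

$$\|e^{\rm new}\|^2\le b\sum_i\|\widetilde\Sigma_i-t_iS\|_S^2\le b\big(\|\widetilde e_\perp\|^2+mb\|\bar M_0\|_F^2\big).$$

Its expectation is at most $32hb^3V/(\mu T)\le V/4$. Also,

$$\tfrac1p\mathbb E\|\widetilde z\|_{L^+}^2\le V/(p\lambda T)\le V/4.$$

The restart preserves $\sum_iD_i=0$, so every epoch halves the expected energy. Inequalities (11) and (13) finish the proof. ∎

### C.3 Proof of Corollary 4.5

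We may take the bound $\rho$ to be at least $1/2$. Let $q=\lceil(1-\rho)^{-1/2}\rceil$, let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and set $W'=\mathsf T_q(W/\rho)/\mathsf T_q(1/\rho)$. Applying $W'$ takes $q$ rounds. Since $\mathsf T_q(1/\rho)\ge1+q^2(1-\rho)\ge2$, we have $\|W'-\mathbf 1\mathbf 1^\top/m\|_2\le1/2$.

Put $\chi=128h\bar\kappa^6/\mu$, $p=\sqrt{32/\chi}$ and $T=\lceil\chi\rceil$. Use $W_k=W'$ with probability $p$, and $W_k=I$ otherwise. Assumption 2 holds with $\lambda\ge p/8$, so $4/(p\lambda)\le\chi$. An epoch uses $qpT=O(q\sqrt\chi)$ rounds in expectation. By Theorem 4.4, $O(\log(md\bar\kappa/(\mu\varepsilon)))$ epochs suffice. ∎

## D PROOF OF THEOREM 4.6

Put $\omega=\sqrt{6\sigma}$ and $r_*=\lfloor\omega^{-1}\log(\sigma/\varepsilon)\rfloor-1$. Let $d=\max\{36,2r_*+2\}$, which is even. In this appendix, $e_j$ denotes a coordinate vector.

**The data.** Split the path into three consecutive groups of $m/3$ nodes, holding the following weighted observations.

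- The left group holds $e_j\pm e_{j+1}$ for odd $j<d$, each with weight $1/2$.
- The middle group holds all vectors in $\{\pm1\}^d$, equally weighted, with total weight $\sigma d$.
- The right group holds $e_j\pm e_{j+1}$ for even $j<d$, each with weight $1/2$. It also holds $e_1$ and $e_d$, with weights $(1-\sigma)/2$ and $(1+\sigma)/2$.

The total weight is $(1+\sigma)d$. Realize the weights by integer multiplicities, divided equally within each group. Equal division gives $\ell\le3/m$.

The weighted rank-one projectors of the two outer groups sum to $I+\frac\sigma2(e_de_d^\top-e_1e_1^\top)$. A subspace of dimension $r$ contains at most $2^r$ sign vectors. Its total weight is therefore at most $r+\sigma/2+\sigma d2^{r-d}$. For $0<r<d$, this is less than $(1+\sigma)r$: use $d2^{r-d}<1/2$ when $r\le d/2$, and $d2^{r-d}\le d/2$ otherwise. Thus Assumption 1 holds.

**The solution.** By uniqueness and invariance under coordinate sign changes, $\Sigma^\star$ is diagonal. Write $(\Sigma^\star)^{-1}=K=\operatorname{diag}(v_j)$ with $\sum_jv_j=d$. Equation (1) becomes

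$$f_j-f_{j-1}=\sigma(1-v_j),\qquad1\le j\le d,$$

where $f_0=f_d=\sigma/2$ and $f_j=(v_j-v_{j+1})/(2(v_j+v_{j+1}))$ for $0<j<d$.

At an index maximizing $v_j$, the left side is at least $-\sigma/2$. At a minimizing index, it is at most $\sigma/2$. Hence $v_j\in[1/2,3/2]$ and $\kappa\le3$.

For traceless $U$ with $\|U\|_F=1$, the middle group alone contributes curvature

$$\frac\sigma{1+\sigma}\Big[\operatorname{tr}(UKU)-\frac{(\operatorname{tr}KU)^2+2\sum_{j\ne l}v_jv_lU_{jl}^2}d\Big]\ge\frac\sigma2\Big[\frac12-\frac14-\frac9{2d}\Big]\ge\frac\sigma{16}.$$

Here we used $|\operatorname{tr}KU|=|\operatorname{tr}(K-I)U|\le\sqrt d/2$.

Taking second differences gives

$$f_{j+1}-2f_j+f_{j-1}=\alpha_jf_j,\qquad\alpha_j=2\sigma(v_j+v_{j+1})\in(0,\omega^2].$$

The sequence $g_j=\frac\sigma2e^{-\omega j}$ has second difference at least $\alpha_jg_j$. So $f-g$ cannot have a negative interior minimum, and it is nonnegative at both endpoints. Thus $f_j\ge g_j$. Since $2f_j=\tanh(\frac12\log(v_j/v_{j+1}))$,

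$$\log(v_j/v_{j+1})\ge4f_j\ge2\sigma e^{-\omega j}.\tag{14}$$

**Propagation.** The round bound is trivial if $r_*<1$, so assume otherwise. For $0\le r<d/2$, let $\mathcal A_r$ consist of the diagonal matrices whose entries at positions $r+1,\dots,d-r$ coincide. These sets increase with $r$ and contain $I$. They are closed under every permitted operation except possibly $H_i$. The middle nodes' maps preserve every $\mathcal A_r$. The left nodes' maps preserve it for even $r$, and the right nodes' maps preserve it for odd $r$.

Let $t_r$ be the number of elapsed rounds when a matrix outside $\mathcal A_r$ first appears. For even $r$, this happens in the right group. All other nodes preserve $\mathcal A_r$, so no left node holds such a matrix before round $t_r+m/3$. The first matrix outside $\mathcal A_{r+1}$ must appear in the left group, and it also lies outside $\mathcal A_r$. Hence $t_{r+1}\ge t_r+m/3$. The argument for odd $r$ is symmetric.

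Before round $r_*m/3$, every held matrix is therefore diagonal, with equal entries at positions $r_*+1$ and $r_*+2$. By (14), any such positive definite matrix has Hilbert distance at least $2\sigma e^{-\omega(r_*+1)}\ge2\varepsilon$ from $\Sigma^\star$. ∎

## E PROOFS FOR SECTION 5

### E.1 Proof of Theorem 5.1

Drop the node index. Write $S=GG^\top$ and $\Sigma=Ge^UG^\top$ with $U=\operatorname{diag}(\theta_1,\dots,\theta_d)$, and put $\theta_0=0$. For $t\in[0,1]$, let $G_t=Ge^{tU/2}$ and $\Sigma_t=G_tG_t^\top$. Define

$$A_t=G_t^{-1}H(\Sigma_t)G_t^{-\top},\qquad\Phi_t(X)=G_t^{-1}\,\mathrm DH(\Sigma_t)[G_tXG_t^\top]\,G_t^{-\top}.$$

Order preservation gives $P_l:=\Phi_t(e_le_l^\top)\succeq0$ for $l\ge1$. Differentiating the subhomogeneity inequality gives $P_0:=A_t-\Phi_t(I)\succeq0$. Thus $\sum_{l=0}^dP_l=A_t$.

The map $\Phi_t$ is self-adjoint, because

$$\operatorname{tr}(X'\Phi_t(X))=-\nabla^2g(\Sigma_t^{-1})\big[G_t^{-\top}XG_t^{-1},\ G_t^{-\top}X'G_t^{-1}\big].$$

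So the nonnegative numbers $w_{jl}=(P_l)_{jj}$ are symmetric for $j,l\ge1$.

For $Z_t=H(\Sigma_t)\Sigma_t^{-1}$, differentiation gives $\dot Z_t=G_tR_tG_t^{-1}$, where

$$R_t=\Phi_t(U)-A_tU,\qquad R_te_j=\sum_{l=0}^d(\theta_l-\theta_j)P_le_j.$$

Consequently,

$$-\langle\dot Z_t,\Sigma-S\rangle_S=-\operatorname{tr}\big(R_t^\top(e^U-I)\big)=\sum_{0\le l<j\le d}w_{jl}(\theta_j-\theta_l)(e^{\theta_j}-e^{\theta_l})\ge0.\tag{15}$$

Integration proves the first assertion.

Now let $S,\Sigma\in\mathcal C$. Monotonicity of the weighted geometric mean gives $\Sigma_t\in\mathcal C$. Hence $A_t\preceq\Lambda I$ and $\|\dot Z_t\|_S^2\le b\|R_t\|_F^2$. For a unit vector $v$, Cauchy–Schwarz gives

$$(v^\top R_te_j)^2\le\Big(\sum_lv^\top P_lv\Big)\sum_lw_{jl}(\theta_j-\theta_l)^2.$$

Maximizing over $v$ and summing over $j$ yields $\|R_t\|_F^2\le2\Lambda\sum_{l<j}w_{jl}(\theta_j-\theta_l)^2$. Since every $e^{\theta_j}\ge1/b$, comparison with (15) gives

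$$\|\dot Z_t\|_S^2\le-2\Lambda b^2\langle\dot Z_t,\Sigma-S\rangle_S.$$

Integration and Jensen's inequality prove (4) at every $S\in\mathcal C$ for the stated step size. Lemma B.1 gives convergence. ∎

### E.2 Proof of Theorem 5.2

Operator monotonicity of the logarithm and the equation for $S$ give $\log S^{-1}\preceq0\preceq\log(bS^{-1})$. Thus $S\in\mathcal C$. Also $\sum_iF_i(S)=0$.

Fix $i$ and $\Sigma\in\mathcal C$, and put

$$M=S^{-1/2}\Sigma S^{-1/2},\quad A=S^{-1/2}A_iS^{-1/2},\quad A'=M^{-1/2}AM^{-1/2},\quad E=(M-I)M^{-1/2}.$$

Then $F_i(\Sigma)-F_i(S)=\gamma S^{1/2}\Delta S^{-1/2}$ with $\Delta=\log(AM^{-1})-\log A$. The resolvent formula for the logarithm gives

$$\Delta M^{1/2}=-\mathcal J(E),\qquad\mathcal J(E)=\int_0^\infty A(A+tI)^{-1}E\,(A'+tI)^{-1}\,dt.$$

The operator $\mathcal J$ is self-adjoint in the Frobenius inner product. Its eigenvalues are $r\log r/(r-1)$, where $r\in[b^{-2},b^2]$ is the ratio of an eigenvalue of $A$ to one of $A'$. They therefore lie in $[b^{-2},1/\gamma]$.

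As in (8), $\mathcal D_i(\Sigma)=-\gamma\operatorname{tr}(\Delta^\top(M-I))=\gamma\langle E,\mathcal JE\rangle_F$. Since $S^{-1}\preceq M$,

$$\|F_i(\Sigma)-F_i(S)\|_S^2\le\gamma^2\|\mathcal JE\|_F^2\le\mathcal D_i(\Sigma),$$

which is (4). Moreover, $\|\Sigma-S\|_S^2=\|EM^{1/2}S^{1/2}\|_F^2\le b\|E\|_F^2$, so $\mathcal D_i(\Sigma)\ge\gamma b^{-3}\|\Sigma-S\|_S^2$. Hence $\Gamma_k\ge\min\{\gamma b^{-3},p\lambda\}V_k$, and (9) gives the stated rate. ∎
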